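# Robust Meta-learning beyond Gaussian Covariates: The Exact Price of Small Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning for a mixture of $k$ linear regressions in $\mathbb R^d$ starts by estimating, from many tasks with $t$ examples each, a subspace that contains the regression vectors. Kong, Somani, Kakade and Oh made this step robust to corrupted tasks for standard Gaussian covariates, and asked whether $\tilde O(d)$ tasks still suffice for other covariates. We show that they do for every isotropic sub-Gaussian design. Our algorithm also raises the tolerated fraction of outliers from $k^{-4}$ to the optimal $\tilde\Theta(1/k)$.

We then show that exact isotropy is essential, and determine what its absence costs. Suppose that the covariance is known to within one percent and that a $c/k$ fraction of the tasks is corrupted. For every integer $r\ge1$, about $d^r$ tasks suffice when $t\gtrsim k^{1/(r^2+r-1)}$. Below this batch size, statistical query algorithms and low-degree tests need about $d^{r+1}$. Batches of size $k^{o(1)}$ therefore have superpolynomial cost in these models. Yet $\tilde O(d)$ such tasks are enough given exact whitening, or no outliers, or unlimited computation.

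## 1 Introduction

In many learning problems the data come from a large number of sources, each of which supplies a few labeled examples and some of which cannot be trusted. A standard model draws each task from a mixture of $k$ linear regressions. The algorithms of [KSSKO20, KSKO20] first use *light* tasks to find a low-dimensional subspace that nearly contains the regression vectors. They then cluster a few *heavy* tasks inside it. The first step determines how the cost of locating the components grows with $d$.

Kong, Somani, Kakade and Oh [KSKO20] made this step robust with $\tilde O(d)$ tasks when $x\sim\mathcal N(0,I)$. Their method rests on a Gaussian fourth-moment identity. Other designs call for the cross moment $yy'xx'^\top$ of two examples from the same task. This matrix is not positive semidefinite (PSD), so robust PCA does not apply, and they left the case open. We resolve it. In the informal statements below, the mixing weights are at least $1/k$ and the target accuracy is a small constant.

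**Corollary 1.1** (of Theorem 1, informal). *Let the covariates be isotropic and sub-Gaussian, and let $t\ge2$. If $nt=\tilde\Omega(dk^2)$ and an $O(k^{-1}\min\{1,t/\log k\})$ fraction of the $n$ tasks is corrupted, then a polynomial-time algorithm finds an $O(k)$-dimensional subspace close to every regression vector.*

This is the sample size that [KSKO20] use on clean data. Under corruption, their worst-case guarantee needs $\tilde\Omega(dk^6)$ examples and tolerates an $O(k^{-4})$ fraction. No method tolerates more than order $1/k$, since the adversary could erase a component.

Isotropy is usually justified by whitening the covariates beforehand. With untrusted sources, however, the covariance must itself be learned from corrupted tasks. Our main result shows that this changes the problem completely.

**Corollary 1.2** (of Theorems 1 and 2, informal). *Fix $r\ge1$. Let the covariates be sub-Gaussian with unknown covariance $0.99I\preceq\Sigma\preceq I$, and let a $c/k$ fraction of the tasks be corrupted. Up to factors $\mathrm{poly}(k,\log d)$:*

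- *if $t\gtrsim k^{1/(r^2+r-1)}$, then $d^r$ tasks suffice in polynomial time;*
- *if $t\lesssim k^{1/(r^2+r-1)}$, then efficient statistical query (SQ) algorithms need the equivalent of $d^{r+1}$ tasks.*

| Batch size | Number of tasks |
|---|---|
| $t\gg k$ | $d$ |
| $k^{1/5}\ll t\ll k$ | $d^2$ |
| $k^{1/11}\ll t\ll k^{1/5}$ | $d^3$ |
| $k^{1/19}\ll t\ll k^{1/11}$ | $d^4$ |

The same table holds for finding a short list that approximates every regression vector (Corollary 2.3). The first jump occurs even in the most benign version of the model.

**Corollary 1.3** (of Theorem 3, informal). *The $d^2$ lower bound for $t\ll k$ holds for uniform, well-separated mixtures with Gaussian covariates and Gaussian noise, at every corruption level $1/\mathrm{poly}(k)$.*

### 1.1 Problem formulation and notations

Each of $n$ independent tasks picks a component $\ell\in[k]$ with probability $p_\ell$. It then draws $t$ independent examples
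$$y_j=w_\ell^\top x_j+\mathrm{noise}_j .$$
The noise is centered, is independent of $x_j$, and has variance $\sigma_\ell^2$. Its law is otherwise arbitrary and may depend on $\ell$. Let $\rho^2=\max_\ell(\|w_\ell\|^2+\sigma_\ell^2)$.

**Assumption 1.** The covariates have a common centered law with covariance $(1-\eta)I\preceq\Sigma\preceq I$, where $0\le\eta\le1/2$. They satisfy $\|\langle x,v\rangle\|_q\le K\sqrt q$ for all unit vectors $v$ and all $q\ge1$.

**Assumption 2.** An adversary sees all the data and replaces at most $\alpha n$ tasks by arbitrary ones.

Given $p\le1/2$, $\epsilon<1$ and the parameters $K,\eta,\rho,\alpha$, we seek a matrix $\hat U$ with few orthonormal columns such that
$$\|(I-\hat U\hat U^\top)w_\ell\|\le\epsilon\rho\qquad\text{whenever }p_\ell\ge p. \tag{1}$$

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The standard normal density is $\phi$. The set of uncorrupted tasks is $G$. The admissible task weights are
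$$\mathcal W=\Big\{\omega\in[0,1]^n:\ \sum_i\omega_i\ge(1-\alpha)n\Big\}.$$
Note that $\mathbf 1_G\in\mathcal W$. For a $d\times d$ matrix $\Gamma$, we write $\Gamma_{(a)}$ for the $r$-fold Kronecker product with $\Gamma$ in position $a$ and $I$ elsewhere. We ignore the numerical error of semidefinite programming.

### 1.2 Algorithm and intuitions

**A PSD cross moment.** Let $\tilde y$ be $y/L$ clipped to $[-1,1]$. For a block of $s\ge2$ examples from one task, define
$$\Phi=\frac1s\sum_jx_jx_j^\top+\frac1s\sum_{j\ne j'}\tilde y_j\tilde y_{j'}x_jx_{j'}^\top .$$
The first sum makes the cross moment PSD, because
$$s\Phi=\Big(\sum_j\tilde y_jx_j\Big)\Big(\sum_j\tilde y_jx_j\Big)^\top+\sum_j(1-\tilde y_j^2)x_jx_j^\top. \tag{2}$$
Put $b_\ell=\mathbb E[\tilde yx\mid\ell]$, so that $\|b_\ell\|\le1$. For every design,
$$\mathbb E[\Phi\mid\ell]=\Sigma+(s-1)b_\ell b_\ell^\top. \tag{3}$$
Inserted tasks cannot cancel a spike in a PSD statistic. A component of weight $p$ is therefore visible if $\Sigma$ is known to accuracy about $pt$. The Kronecker product of $r$ blocks raises the spike to about $pt^r$, at the cost of working in dimension $d^r$.

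**Whitening from batches.** Bounded moments of order $2r$ determine $\Sigma$ to accuracy $\alpha^{1-1/r}$. Batches allow more. An outlier task with several large examples violates independence within tasks, and this can be tested. So each outlier task can effectively use only one example, and the accuracy improves to $(\alpha/t)^{1-1/r}$. Setting this equal to $pt^r$ with $\alpha\asymp p$ gives $t^{r^2+r-1}\asymp1/p$.

For each task, define
$$\Xi=\frac1t\sum_jx_jx_j^\top,\qquad \Xi'=\frac1{t(t-1)}\sum_{j\ne j'}x_jx_j^\top\otimes x_{j'}x_{j'}^\top.$$
Set $s=\lfloor t/r\rfloor$, $L=64K^2\rho/\epsilon^2$ and $\zeta=c_0pt^r$, where
$$c_0=\frac{(\epsilon^3/(128K^2))^{2r}}{(2^{r+1}+r+2)(3r)^r}.$$
The constant $B_0=B_0(r,K)$ is fixed in Lemma 3.1.

**Algorithm 1.**

1. *Whitening.* Set $S\leftarrow I$ and $\gamma\leftarrow\eta$. While $\gamma>\zeta$, find $\omega\in\mathcal W$ such that
$$B_0\|v\|^{2r}-\frac1{nt}\sum_{i,j}\omega_i\langle x_{i,j},v\rangle^{2r}\ \text{ is a sum of squares in }v, \tag{4}$$
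$$\frac1n\sum_i\omega_i\Xi_i'\preceq S\otimes S+4\gamma I, \tag{5}$$
and set $S\leftarrow\frac1n\sum_i\omega_i\Xi_i$ and $\gamma\leftarrow\gamma/2$.

2. *Lifting.* Take $r$ disjoint blocks of size $s$ from task $i$, and form $\Psi_i=\Phi_{i,1}\otimes\cdots\otimes\Phi_{i,r}$.

3. *Subspace estimation.* Find $\omega\in\mathcal W$ and $\Gamma\succeq0$ with $\operatorname{Tr}\Gamma\le s^r$ such that
$$\frac1n\sum_i\omega_i\Psi_i\preceq S^{\otimes r}+(2^r+1)\zeta I+\sum_{a=1}^r\Gamma_{(a)}. \tag{6}$$
Return the eigenvectors of $\Gamma$ with eigenvalue above $\zeta$ as the columns of $\hat U$.

Each search is a semidefinite program of size $\mathrm{poly}(n,d^r)$.

## 2 Main results

Both bounds are governed by
$$\eta_r=\min\{\eta,\ (\alpha/t)^{1-1/r}\}.$$
In particular, $\eta_1=\eta$.

### 2.1 Meta-learning with general covariates

**Theorem 1.** *For every $r$, $K$ and $\epsilon$ there is a constant $C$ with the following property. Under Assumptions 1 and 2, suppose that $\eta\le\epsilon/4$, $2r\le t\le d$, $\alpha\le p/C$,*
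$$pt^r\ge C\big(\eta_r+\alpha\log^r(1/\alpha)\big),\qquad\text{and}\qquad n\ge\frac{Cd^r\log^{r+1}(nd)}{p^2t^r}.$$
*Then, with probability at least $0.9$, Algorithm 1 returns a matrix $\hat U$ that has at most $C/p$ columns and satisfies (1).*

**Remark 2.1** (Dependency in the mixture). The theorem needs no separation and does not depend on the number of components. Taking $r=1$ and $\eta=0$ gives Corollary 1.1. In that case the algorithm is a single semidefinite program on $d\times d$ matrices.

**Remark 2.2** (Other sources of whitening). Step 3 accepts any $S$ with $\|S-\Sigma\|\le\min\{\zeta,1\}$, even one that depends on the data (Lemma 3.3). Given such an $S$, we may take $r=1$ and drop $\eta_r$ from the hypothesis. It is available in each of the following cases.

- With no outliers, or with $O(d/\zeta^2)$ trusted unlabeled points, use the sample covariance.
- With unlimited time, use the estimator in §3.2. The barriers below are thus computational.
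- With Gaussian covariates and $\tilde O(d^2/\alpha^2)$ tasks, use the estimator of [DKK+17], whose error is $O(\alpha\log(1/\alpha))$. The exponent in Corollary 1.3 is thus tight.

Heavy tasks turn the subspace into parameter estimates.

**Corollary 2.3** (Parameters). *Fix $m\ge1$. In the setting of Theorem 1, draw $n_H\ge p^{-C'}$ further tasks with $t_H\ge C'p^{-6/m}$ examples each, where $C'=C'(m,r,K,\epsilon)$. Suppose that they are drawn independently of the corrupted first dataset, and that an $\alpha$ fraction of them is then corrupted. In polynomial time one can compute $O(p^{-1}\log(1/p))$ vectors such that, with probability at least $0.8$, each $w_\ell$ with $p_\ell\ge p$ is within $3\epsilon\rho$ of one of them.*

When $t$ is a fixed positive power of $1/p$, we may take $t_H=t$.

### 2.2 Matching lower bounds

An SQ algorithm asks for expectations of $[0,1]$-valued functions of an entire task. Each answer may be wrong by a given tolerance. Tolerance $1/\sqrt N$ corresponds to $N$ tasks.

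**Definition 2.4.** Let $\{P_U\}$ be a family of clean task distributions, indexed by a uniformly random orthonormal frame $U$. The family is *$(r,\Lambda)$-hard* if there are task distributions $Q_U$ with $d_{\rm TV}(P_U,Q_U)\le\alpha/2$, and a distribution $Q_0$ whose labels are independent of its covariates, with the following property. For every integer $D$ with
$$2\Lambda+2(r+1)\log d\le D\le\frac d{4\Lambda^2},\qquad\text{and for}\qquad N=\Big(\frac d{\Lambda^2D}\Big)^{r+1}:$$

(a) Suppose that an algorithm makes at most $e^{D/4}/20$ queries of tolerance $2/\sqrt N$ to $Q_U$ and returns at most $d/100$ columns. Then, for some valid oracle, $\|(I-\hat U\hat U^\top)w_1\|>\rho/2$ with probability at least $0.8$.

(b) Project the likelihood ratio of $\mathbb E_UQ_U^{\otimes n}$ against $Q_0^{\otimes n}$ onto polynomials of degree at most $D$ in the covariates, with coefficients depending arbitrarily on the labels. The projection has squared norm at most $e^{2n/N}$.

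By coupling, the adversary of Assumption 2 can turn a sample from $P_U$ into one from $Q_U$, except with probability $e^{-\alpha n/6}$. Part (b) says that low-degree tests with $n\ll N$ cannot even detect that the labels depend on the covariates.

**Theorem 2.** *For every $r\ge1$ there is $c>0$ with the following property. If $0<\alpha\le p\le1/4$ and*
$$pt^r\le c\,\frac\alpha p\,\eta_r,$$
*then there is an $(r,72\alpha^{-3})$-hard family that has mixing weights $(p,p,1-2p)$ and satisfies Assumption 1 with $K=2$.*

**Theorem 3.** *Let $k$ be even and let $2t+3\log(4/\alpha)\le\eta k$. There is a $(1,12k^5/\alpha)$-hard family of uniform $k$-mixtures satisfying Assumption 1, with Gaussian covariates, a common Gaussian noise law, and pairwise separation at least $\rho$.*

**Remark 2.5** (Tightness). Let $p=1/k$, and let $\alpha$ be a small constant multiple of $p$. For $t\ge\log k$, the conditions of Theorems 1 and 2 meet, up to constants, at
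$$t\asymp\min\big\{(\eta k)^{1/r},\ k^{1/(r^2+r-1)}\big\}.$$
Taking $D\asymp\Lambda+\log^2d$ gives Corollary 1.2. If $\eta$ is constant and $t=k^{o(1)}$, Theorem 2 applies to every fixed $r$. With $d=k^{24}$ and $D=d^{1/4}$ it gives $N=\Omega(d^{(r+1)/2})$, which rules out SQ algorithms of polynomial complexity.

## 3 Details of the algorithm and the analyses

We state the four lemmas behind these results. Their proofs are in the appendix.

### 3.1 Stability of PSD statistics

A PSD statistic $Y$ of a task is *$\xi$-stable* on the corrupted sample if
$$\frac1n\sum_{i\in G}Y_i\preceq\mathbb EY+\xi I\qquad\text{and}\qquad\frac1n\sum_{i\in G}\omega_iY_i\succeq\mathbb EY-\xi I\quad\text{for all }\omega\in\mathcal W.$$

**Lemma 3.1** (Good event). *There is $B_0=B_0(r,K)$ with the following property. Fix $c_1\in(0,1)$, and take $C$ in Theorem 1 sufficiently large. With probability at least $0.9$:*

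1. *$\Psi$ is $\zeta$-stable and $\Xi$ is $c_1\zeta$-stable.*
2. *If $r\ge2$ and $\zeta<1$, then $\Xi'$ is $c_1\zeta$-stable and $\omega=\mathbf 1_G$ satisfies (4).*

### 3.2 Robust whitening

**Lemma 3.2** (One round of whitening). *Suppose that $\Xi$ and $\Xi'$ are $\xi$-stable, that $\mathbf 1_G$ satisfies (4), and that $\|S-\Sigma\|\le\gamma$ with $\xi\le\gamma\le1$. Then (4)–(5) is feasible, and every solution satisfies*
$$\Big\|\frac1n\sum_i\omega_i\Xi_i-\Sigma\Big\|\le\xi+4\sqrt{\alpha\gamma}+2B_0^{1/r}(\alpha/t)^{1-1/r}.$$

With unlimited time, stability of $\Xi$ alone is enough. For every unit $v$, the trimmed value $T(v)=\min_{\omega\in\mathcal W}\frac1n\sum_i\omega_iv^\top\Xi_iv$ is within $\xi$ of $v^\top\Sigma v$. A matrix $0\preceq S\preceq I$ that minimizes $\sup_v|v^\top Sv-T(v)|$ is therefore within $2\xi$ of $\Sigma$.

### 3.3 Robust subspace estimation

**Lemma 3.3** (Learning the subspace). *Suppose that $t\ge2r$, $\eta\le\epsilon/4$, $\Psi$ is $\zeta$-stable, and $\|S-\Sigma\|\le\min\{\zeta,1\}$. Then step 3 is feasible. Its output has at most $1/(c_0p)$ columns and satisfies (1).*

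### 3.4 Hardness from matching moments

Let $h_{\mathbf a}$ denote the orthonormal Hermite polynomials on $\mathbb R^{t\times m}$. Fix a law for the label vector $y\in\mathbb R^t$, and densities $Q_y$ on $\mathbb R^{t\times m}$. Let $X\in\mathbb R^{t\times d}$ be the covariate matrix of a task.

For a frame $U\in\mathbb R^{d\times m}$, define $Q_U$ by drawing $y$, then drawing $XU\sim Q_y$, and making the rest of $X$ independent standard Gaussian. Under $Q_0$, all of $X$ is standard Gaussian and independent of $y$.

**Lemma 3.4.** *Let $R\ge1$ and $\Lambda\ge12tm^2R^2$. Suppose that*

1. *$\mathbb E_{Q_y}h_{\mathbf a}=0$ for $1\le|\mathbf a|\le2r+1$;*
2. *$|\mathbb E_{Q_y}h_{\mathbf a}|\le(2R)^{|\mathbf a|}$ for all $\mathbf a$;*
3. *$\mathbb E_y\int Q_y^2/\phi^{\otimes tm}\le e^\Lambda$.*

*If $w_1$ is parallel to the first column of $U$ and $\|w_1\|^2\ge\rho^2/2$, then parts (a) and (b) of Definition 2.4 hold.*

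The work in Theorem 2 is to match $2r+1$ moments of an entire task using very few outliers. We give the design a slight variance deficit along the hidden direction and use two kinds of outliers.

- *Far tasks* contain one distant example each. They fill the deficit.
- *Decoy tasks* resemble rare tasks, except that one example is displaced by order $t$. They cancel the correlations that rare tasks create between distinct examples.

What the decoys leave behind has degree at least two in a single example. A bounded reweighting of the far tasks absorbs it.

## 4 Related work

**Meta-learning for mixed linear regression.** The cross-moment estimator comes from [KSSKO20]; see also [DFHT22]. Jain et al. [JSK+23] allow unknown and heterogeneous designs, but not adversarial batches. Clipping, and keeping $O(1/p)$ directions, appear in their work. The model of corruption and the use of PSD structure to reach $\tilde O(d)$ samples come from [KSKO20]. Polynomial-time density estimation for clean mixtures with Gaussian covariates and constant noise level is due to [DK24].

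**List-decodable regression from batches.** Das et al. [DJKS23] use $\tilde O(d)\,\mathrm{poly}(1/p)$ batches of size $\tilde\Omega(1/p)$. Theorem 3 gives evidence that this batch size is needed for any subquadratic sample size, even when outliers are rare. Diakonikolas et al. [DKK+25] handle batches of size $p^{-b}$ with $d^{O(1/b)}$ batches, for isotropic designs with certifiable moments. They allow a majority of outliers. In our model the exponent is about $b^{-1/2}$, and we determine it exactly.

**Sum-of-squares algorithms and untrusted batches.** The whitening rate $\alpha^{1-1/r}$ follows from [KSS18] and the certifiability theorem of [DHPT25], which we use as a black box. Testing a batch against independence is an idea from learning with untrusted batches [QV18, JO20]. Semidefinite programs over sample weights appear in [CDG19], and trace regularization for list decoding appears in [CSV17].

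**Computational lower bounds.** Lemma 3.4 follows the hidden-direction method of [DKS17]. That paper is also the source of the polynomial correction in Appendix C and of the idea of hiding outliers behind a variance deficit. For a single regression with unknown covariance, quadratic barriers appear in [DKS19, ABCS26]. SQ and low-degree bounds concern restricted classes of algorithms, and can mispredict [JV26].

## 5 Conclusion

Robust meta-learning with linear dependence on the dimension does not need Gaussian covariates. It does need the covariance, to accuracy about $t/k$. When the covariance must be learned from corrupted tasks, the exponent of $d$ rises by one at each of the batch sizes $k,k^{1/5},k^{1/11},\dots$

**Smaller corruption levels.** For $r\ge2$ and $\alpha\ll p$, the conditions of Theorems 1 and 2 differ by the factor $p/\alpha$. We have also not optimized the $\mathrm{poly}(k)$ factors in the lower bounds.

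**Balanced, separated mixtures.** Theorem 2 uses two rare components and a majority component with non-Gaussian noise. For uniform, well-separated mixtures we prove only the quadratic barrier.

## References

- [ABCS26] D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042.
- [CDG19] Y. Cheng, I. Diakonikolas, R. Ge. High-dimensional robust mean estimation in nearly-linear time. SODA 2019.
- [CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.
- [DFHT22] J. Duchi, V. Feldman, L. Hu, K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. arXiv:2210.13497.
- [DHPT25] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC 2025.
- [DJKS23] A. Das, A. Jain, W. Kong, R. Sen. Efficient list-decodable regression using batches. arXiv:2211.12743.
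- [DK24] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
- [DKK+17] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. ICML 2017.
- [DKK+25] I. Diakonikolas, D. Kane, S. Karmalkar, S. Liu, T. Pittas. Batch list-decodable linear regression via higher moments. arXiv:2503.09802.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [DKS19] I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA 2019.
- [JO20] A. Jain, A. Orlitsky. Optimal robust learning of discrete distributions from batches. ICML 2020.
- [JSK+23] A. Jain, R. Sen, W. Kong, A. Das, A. Orlitsky. Linear regression using heterogeneous data batches. arXiv:2309.01973.
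- [JV26] H. Jia, A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
- [KS17] P. Kothari, J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.
- [KSKO20] W. Kong, R. Somani, S. Kakade, S. Oh. Robust meta-learning for mixed linear regression with small batches. arXiv:2006.09702.
- [KSS18] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
- [KSSKO20] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML 2020.
- [QV18] M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. ITCS 2018.
- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.

# Appendix

## A Proof of Theorem 1 and Corollary 2.3

In §A.1–A.4, the constants in $\lesssim$ depend only on $r$ and $K$. We use the following result.

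**Fact A.1** [DHPT25]. If $x$ is centered and $\|\langle x,v\rangle\|_q\le K\sqrt q$ for all unit $v$ and all $q\ge1$, then $(C_*K^2r)^r\|v\|^{2r}-\mathbb E\langle x,v\rangle^{2r}$ is a sum of squares. Here $C_*$ is a universal constant.

### A.1 Proof of Lemma 3.1

**A general bound.** Let $Y_1,\dots,Y_n$ be the values of a PSD statistic of size $d'\times d'$ before corruption. We may assume $q_0:=\log(1/\alpha)\ge2$. Put
$$\theta=\frac{\log(2d')}n\,\mathbb E\max_i\operatorname{Tr}Y_i,\qquad M=\sup_{\|u\|=1}\|u^\top Yu\|_{q_0},\qquad \mathcal R=\mathbb E\Big\|\frac1n\sum_i\varepsilon_iY_i\Big\|,$$
where the $\varepsilon_i$ are independent random signs.

The matrix Khintchine inequality [Tro15, Theorem 4.1.1] gives
$$\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_iY_i\Big\|\le\Big(2\log(2d')\Big\|\sum_iY_i^2\Big\|\Big)^{1/2}.$$
Also $\sum_iY_i^2\preceq(\max_i\operatorname{Tr}Y_i)\sum_iY_i$. Cauchy–Schwarz and symmetrization now give $\mathcal R^2\le2\theta(\|\mathbb EY\|+2\mathcal R)$. Hence $\mathcal R\lesssim\sqrt{\theta\|\mathbb EY\|}+\theta$.

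Write $g=u^\top Yu$. By symmetrization, the contraction principle and Markov's inequality, the following holds with probability $0.99$. For all unit $u$, the empirical means of $g$ and of $\min(g,eM)$ are within $O(\mathcal R)$ of their expectations.

The first of these gives the upper stability inequality with error $O(\mathcal R)$. For the lower one, note that $\mathbb E(g-eM)_+\le M^{q_0}/(eM)^{q_0-1}=e\alpha M$. Every $\omega\in\mathcal W$ has $\sum_{i\in G}\omega_i\ge(1-2\alpha)n$. Therefore
$$\frac1n\sum_{i\in G}\omega_ig_i\ge\frac1n\sum_{i=1}^n\min(g_i,eM)-2e\alpha M\ge\mathbb Eg-O(\mathcal R)-3e\alpha M.$$
So $Y$ is $\xi$-stable with
$$\xi\lesssim\sqrt{\theta\|\mathbb EY\|}+\theta+\alpha M, \tag{7}$$
and the upper inequality holds without the last term.

**The statistic $\Psi$.** Condition on the component. For unit $v$, the variables $\tilde y_j\langle x_j,v\rangle$ are independent and sub-Gaussian with mean $\langle b_\ell,v\rangle$. By (2),
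$$\|v^\top\Phi v\|_q\lesssim s\langle b_\ell,v\rangle^2+q.$$
The triangle inequality then gives $\|\langle B,\Phi\rangle\|_q\lesssim(s+q)\operatorname{Tr}B$ for every $B\succeq0$. Since $s\le d$, it also gives $\|\operatorname{Tr}\Phi\|_q\lesssim qd$.

If all blocks but one are fixed, then $u^\top\Psi u=\langle B,\Phi\rangle$ for the remaining block $\Phi$ and some $B\succeq0$. Here $\operatorname{Tr}B$ is the value obtained by replacing $\Phi$ with $I$. The blocks are independent given the component, so we can replace them one at a time. For unit $u$ this yields
$$\|u^\top\Psi u\|_q\lesssim(s+q)^r,\qquad\|\operatorname{Tr}\Psi\|_q\lesssim(qd)^r.$$
Taking $q\asymp\log n$ in the second bound gives
$$\theta\lesssim d^r\log^{r+1}(nd)/n\le p^2t^r/C. \tag{8}$$
By (3), $\|\mathbb E\Psi\|\le s^r$. So (7) gives
$$\xi\lesssim pt^r/\sqrt C+\alpha t^r+\alpha\log^r(1/\alpha)\lesssim pt^r/\sqrt C.$$
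Thus $\xi\le\zeta$ for large $C$.

**The statistics $\Xi$ and $\Xi'$.** Repeat the argument with $xx^\top$ in place of $\Phi$, using one factor for $\Xi$ and two for $\Xi'$, and average over the examples. The expectations $\Sigma$ and $\Sigma\otimes\Sigma$ have norm at most $1$. The bound (8) holds and $M\lesssim\log^r(1/\alpha)$, where for $\Xi'$ we use $r\ge2$. So $\xi\le c_1\zeta$ for large $C$.

**The certificate.** Let $\Theta=\frac1t\sum_j(x_jx_j^\top)^{\otimes r}$ and $H=\mathbb E\Theta+I$. Apply the general bound to $Y=H^{-1/2}\Theta H^{-1/2}$. We have $\|\mathbb EY\|\le1$ and $\|\operatorname{Tr}Y\|_q\lesssim(qd)^r$. So (8) holds, and $\zeta<1$ implies $\theta\le1$ for large $C$.

Hence $\frac1n\sum_{i\in G}\Theta_i\preceq O(1)H$. Evaluating on $v^{\otimes r}$ shows that
$$O(1)\big(\mathbb E\langle x,v\rangle^{2r}+\|v\|^{2r}\big)-\frac1{nt}\sum_{i\in G}\sum_j\langle x_{i,j},v\rangle^{2r}$$
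is a sum of squares. Fact A.1 now gives (4) for a suitable $B_0$. A union bound over the four statistics completes the proof. ∎

### A.2 Proof of Lemma 3.2

We have $\|S\otimes S-\Sigma\otimes\Sigma\|\le3\gamma$. So $\mathbf 1_G$ satisfies (5), and the program is feasible.

Let $\omega$ be any solution and $v$ a unit vector. By stability, the tasks in $G$ contribute $v^\top\Sigma v\pm\xi$ to $\frac1n\sum_i\omega_iv^\top\Xi_iv$. It remains to bound the contribution of the corrupted tasks, which is nonnegative.

Write $g_{ij}=\langle x_{i,j},v\rangle^2$ and $\bar g_i=\frac1t\sum_jg_{ij}$. Evaluate (5) on $v\otimes v$, and subtract the lower stability bound for $\Xi'$. This gives
$$\frac1n\sum_{i\notin G}\frac{\omega_i}{t(t-1)}\sum_{j\ne j'}g_{ij}g_{ij'}\le3\gamma+4\gamma+\xi\le8\gamma. \tag{9}$$

Call a corrupted task *spread* if $\max_jg_{ij}\le t\bar g_i/2$. For such a task,
$$\sum_{j\ne j'}g_{ij}g_{ij'}=\sum_jg_{ij}(t\bar g_i-g_{ij})\ge t^2\bar g_i^2/2.$$
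By (9) and Cauchy–Schwarz, the spread tasks contribute at most $\sqrt{16\alpha\gamma}$ to $\frac1n\sum_i\omega_i\bar g_i$.

Every other corrupted task satisfies
$$\bar g_i^r\le(2/t)^r\max_jg_{ij}^r\le2^rt^{1-r}\cdot\frac1t\sum_jg_{ij}^r.$$
By (4) and Hölder's inequality, these tasks contribute at most $\alpha^{1-1/r}(2^rt^{1-r}B_0)^{1/r}$. Adding the bounds proves the lemma. ∎

### A.3 Proof of Lemma 3.3

**Feasibility.** Let $\Delta_\ell=(s-1)b_\ell b_\ell^\top$. By (3), $\mathbb E\Psi=\sum_\ell p_\ell(\Sigma+\Delta_\ell)^{\otimes r}$. Since $\Sigma+\Delta_\ell\preceq sI$, telescoping gives
$$(\Sigma+\Delta_\ell)^{\otimes r}-\Sigma^{\otimes r}=\sum_a(\Sigma+\Delta_\ell)^{\otimes(a-1)}\otimes\Delta_\ell\otimes\Sigma^{\otimes(r-a)}\preceq s^{r-1}\sum_a(\Delta_\ell)_{(a)}.$$
Also $\|S^{\otimes r}-\Sigma^{\otimes r}\|\le2^r\zeta$. So $\omega=\mathbf 1_G$ and $\Gamma=s^{r-1}\sum_\ell p_\ell\Delta_\ell$ are feasible.

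**Accuracy.** Take any solution. At most $s^r/\zeta\le1/(c_0p)$ eigenvalues of $\Gamma$ exceed $\zeta$. Let $v$ be a unit vector orthogonal to $\hat U$, so that $v^\top\Gamma v\le\zeta$.

Evaluate (6) on $v^{\otimes r}$. By (2), $\Psi_i$ is PSD even for a corrupted task, so those terms can be dropped. Stability then gives
$$\sum_\ell p_\ell\big(v^\top\Sigma v+(s-1)\langle b_\ell,v\rangle^2\big)^r\le(v^\top\Sigma v)^r+(2^{r+1}+r+2)\zeta.$$
Hence $p_\ell(s-1)^r\langle b_\ell,v\rangle^{2r}\le(2^{r+1}+r+2)\zeta$ for every $\ell$. We have $s-1\ge t/(3r)$. So when $p_\ell\ge p$, the choice of $c_0$ gives $L|\langle b_\ell,v\rangle|\le\epsilon\rho/2$.

It remains to compare $Lb_\ell$ with $w_\ell$. For any unit $u$, Hölder's and Chebyshev's inequalities give
$$|\langle Lb_\ell-\Sigma w_\ell,u\rangle|\le\mathbb E\big[|y|\,|\langle x,u\rangle|\,\mathbf 1_{|y|>L}\mid\ell\big]\le2K\rho\sqrt{\rho/L}=\epsilon\rho/4.$$
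Moreover $\|\Sigma w_\ell-w_\ell\|\le\eta\rho\le\epsilon\rho/4$. Thus $\|Lb_\ell-w_\ell\|\le\epsilon\rho/2$, and so $|\langle w_\ell,v\rangle|\le\epsilon\rho$. ∎

### A.4 Proof of Theorem 1

Work on the event of Lemma 3.1 with $c_1=1/6$. If $\eta\le\zeta$, then $S=I$ already satisfies the hypothesis of Lemma 3.3.

Suppose instead that $\zeta<\eta$. The hypotheses give $\eta_r+\alpha\le\zeta/(c_0C)$. For large $C$ this forces $r\ge2$ and $\eta_r=(\alpha/t)^{1-1/r}$. It also makes each of the three terms in Lemma 3.2 at most $\gamma/6$ whenever $\gamma>\zeta$.

So every round preserves $\|S-\Sigma\|\le\gamma$. After $O(\log(1/\zeta))$ rounds we have $\|S-\Sigma\|\le\zeta$, and Lemma 3.3 applies. ∎

### A.5 Proof of Corollary 2.3

We use [KS17, Theorem 5.5] in the form stated in [DKK+25]. Suppose that a $p'$ fraction of a point set has its centered moments of order $2m$ bounded by $\sigma^{2m}$, with a sum-of-squares proof. Then, for fixed $m$, a polynomial-time algorithm lists $O(1/p')$ vectors. With probability $0.9$, one of them is within $O(\sigma p'^{-3/m})$ of the mean of that subset.

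Map each new task to $\frac L{t_H}\sum_j\tilde y_j\hat U^\top x_j$. Given component $\ell$, this vector has mean $L\hat U^\top b_\ell$ and is sub-Gaussian with parameter $\sigma=O(KL/\sqrt{t_H})$. Fact A.1 certifies that its centered moments of order $2m$ are $O(\sigma^{2m})$.

The dimension is $O(1/p)$, and at most $1/p$ components have weight at least $p$. By Chebyshev's inequality, with probability $0.95$ each such component has at least $pn_H/2$ tasks, and its empirical moment tensor about the true mean is within $\sigma^{2m}$ of its expectation in Frobenius norm. The certificate thus holds empirically, with a larger constant.

The adversary deletes at most half of these tasks, which costs a factor of $2$. The mean of the survivors is then within $O(\sigma)$ of the true mean, and recentering costs another constant factor.

Run the list-decoder $O(\log(1/p))$ times. With probability $0.95$, the combined list approximates every such $L\hat U^\top b_\ell$ to within $O(\sigma p^{-3/m})\le\epsilon\rho$. Multiply by $\hat U$, and use (1) together with $\|Lb_\ell-w_\ell\|\le\epsilon\rho/2$. ∎

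## B Proof of Lemma 3.4

Let $\mathcal L_U=dQ_U/dQ_0$. Its part of degree $j$ in $X$ is given by a Hermite coefficient tensor $T_j(y)$. Condition 2 gives $\|T_j(y)\|_F^2\le(4tmR^2)^j$. The degree-$j$ parts of $\mathcal L_U$ and $\mathcal L_{U'}$ have inner product
$$\kappa_j=\mathbb E_y\big\langle T_j,(I_t\otimes U^\top U')^{\otimes j}T_j\big\rangle.$$
Thus $\kappa_0=1$, $\kappa_j=0$ for $1\le j\le2r+1$, and $|\kappa_j|\le Z^j$, where $Z=4tmR^2\|U^\top U'\|$.

For independent frames, every entry of $U^\top U'$ has $L^D$ norm at most $\sqrt{D/d}$. Bounding the operator norm by the Frobenius norm gives $\|Z\|_D\le\theta/e$, where $\theta=\Lambda\sqrt{D/d}\le1/2$. Consequently,
$$\mathbb EZ^j\le\theta^j\ \ (j\le D),\qquad\mathbb P(Z>\theta)\le e^{-D},\qquad\sum_{j\ge2r+2}\theta^j\le2/N.$$

**Part (b).** The squared norm equals $\mathbb E\sum_{j_1+\dots+j_n\le D}\prod_i\kappa_{j_i}$. This is at most $(1+2/N)^n$.

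**Part (a).** Fix a query $\psi$. Let $\mathcal B$ be the set of frames with $\mathbb E_{Q_U}\psi-\mathbb E_{Q_0}\psi>2/\sqrt N$, and suppose that it has measure $\beta>0$. By Cauchy–Schwarz and condition 3,
$$\frac4N\le\mathbb E\big[\langle\mathcal L_U,\mathcal L_{U'}\rangle-1\ \big|\ U,U'\in\mathcal B\big]\le\frac2N+\frac{e^{\Lambda-D}}{\beta^2}.$$
Since $N\le d^{r+1}$, the lower bound on $D$ gives $\beta\le e^{-D/4}$. The same holds for deviations of the opposite sign.

Run the algorithm with answers taken from $Q_0$. Its queries and output are then independent of $U$. With probability at least $0.9$, all these answers are valid for $Q_U$. By Markov's inequality, $\|\hat U^\top w_1\|^2\le0.1\|w_1\|^2$ with probability at least $0.9$. On both events the error is at least $\sqrt{0.45}\,\rho>\rho/2$. ∎

To verify condition 2 below, we use
$$|\mathbb Eh_j(z)|\le(|\mu|+1)^j\qquad\text{for }z\sim\mathcal N(\mu,\sigma^2),\ 0\le\sigma\le1. \tag{10}$$
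This follows by induction, because $a_j=\mathbb Eh_j(z)$ satisfies $\sqrt{j+1}\,a_{j+1}=\mu a_j-(1-\sigma^2)\sqrt j\,a_{j-1}$.

## C Proof of Theorem 2

Here the constants in $\lesssim$ depend only on $r$. We choose large constants $B$ and $C_1$, and then a small constant $c$, in that order. Set
$$a=\alpha/12,\qquad u=p/a,\qquad\delta=a/t,\qquad R^2=C_1u^2t^{r+1}.$$
The hypothesis gives $\delta R^2=12C_1p^2t^r/\alpha\le12C_1c\,\eta_r$. For small $c$ it follows that
$$\delta R^2\le\eta,\qquad\delta R^{2r}=(\delta R^2)^r\delta^{1-r}\le(144C_1c)^r. \tag{11}$$

### C.1 The clean instance

Let $F$ be the uniform density on $[-R,R]$. Let $\pi$ be the unique polynomial of degree at most $2r$ such that
$$\int_{-1}^1z^j\pi(z)\,dz=\int_{|z|>B}z^j\phi(z)\,dz-\delta\int z^jF(z)\,dz\qquad(0\le j\le2r).$$
It is even. For large $B$ and small $c$, (11) makes the right-hand sides so small that $|\pi|\le\phi/2$ on $[-1,1]$. Define
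$$f=\frac{\phi\mathbf 1_{[-B,B]}+\pi\mathbf 1_{[-1,1]}}{1-\delta},\qquad\bar f=(1-\delta)f+\delta F.$$
Then $f$ is a symmetric density with $\phi/2\le f\le2\phi$ on $[-B,B]$. The density $\bar f$ matches the Gaussian moments up to order $2r$. The variance of $f$ is $(1-\delta R^2/3)/(1-\delta)$, which lies in $[1-\eta,1]$.

Take $m=1$, so that the frame is a unit vector $v$. Let $z=\langle x,v\rangle$ have density $f$, and let the rest of $x$ be independent standard Gaussian. The density of $x$ is at most twice the Gaussian density, so Assumption 1 holds with $K=2$.

Two components have regression vectors $\pm v$, noise $\mathcal N(0,1)$, and weight $p$ each. The third has regression vector $0$ and noise density $\lambda=f*\phi$. Then $\rho^2=2$.

In all three components the label vector has density $\lambda^{\otimes t}$. Given $y$, the vector $Xv$ therefore has density
$$P_y=f^{\otimes t}+p\sum_\pm\Big(\bigotimes_jf_j^\pm-f^{\otimes t}\Big),\qquad f_j^\pm(z)=\frac{f(z)\phi(y_j\mp z)}{\lambda(y_j)}.$$

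### C.2 A polynomial inequality

**Lemma C.1.** *Let $q$ be a polynomial of degree at most $i\le2r$ in $t'\le t$ variables. Then $|q|\lesssim t^{i/2}\|q\|_1$ on $[-B,B]^{t'}$, where the norm is taken under $f^{\otimes t'}$.*

*Proof.* Let $o_0,\dots,o_{2r}$ be the orthonormal polynomials of $f$. Since $f\ge\phi/2$ on $[-B,B]$, they are $O(1)$ there. Expand $q$ in their products. There are at most $(t+1)^i$ such products, each with at most $i$ nonconstant factors. Cauchy–Schwarz gives $|q|\lesssim t^{i/2}\|q\|_2$.

To pass to $\|q\|_1$, we use the standard Bonami argument. Define $To_j=\varrho^jo_j$. For a constant $b$ and a centered univariate polynomial $g$ of degree at most $2r$,
$$\mathbb E(b+Tg)^4\le b^4+8b^2\|Tg\|_2^2+3\|Tg\|_4^4\le(b^2+\|g\|_2^2)^2,$$
provided that $\varrho$ is a small constant. So $T$ is a contraction from $L^2$ to $L^4$. This property tensorizes by Minkowski's inequality, which gives $\|q\|_4\le\varrho^{-i}\|q\|_2$. Finally, $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$ yields $\|q\|_2\lesssim\|q\|_1$. ∎

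### C.3 Decoy tasks

Fix $y$ and a sign, and suppress the sign for now. For $\tau\in[0,1]$, put
$$f_{j,\tau}=(1-\tau)f+\tau f_j,\qquad\Pi_\tau=\bigotimes_jf_{j,\tau}.$$
Write $\Pi_\tau[j\leftarrow g]$ for this product with its $j$-th factor replaced by $g$. Then $\Pi_0=f^{\otimes t}$ and $\partial_\tau\Pi_\tau=\sum_j\Pi_\tau[j\leftarrow f_j-f]$.

Let $G_{j,\tau}$ be the uniform density on an interval of length $2$. Choose its center so that the signed density
$$\nu_{j,\tau}=G_{j,\tau}-f_{j,\tau}+t(u+1-\tau)(f_j-f)$$
has first moment zero. Its total mass is also zero. The center has size $O(tu)$, so the interval lies in $[-R,R]$ for large $C_1$. Moreover,
$$\Big|\int z^i\nu_{j,\tau}(z)\,dz\Big|\lesssim(tu)^i\qquad(2\le i\le2r). \tag{12}$$

The decoy density is
$$H=\frac1t\sum_j\int_0^1\Pi_\tau[j\leftarrow G_{j,\tau}]\,d\tau.$$
The fundamental theorem of calculus gives
$$p(\Pi_1-\Pi_0)+a\int_0^1(\Pi_\tau-\Pi_0)\,d\tau=a\int_0^1(u+1-\tau)\,\partial_\tau\Pi_\tau\,d\tau.$$
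Add $a\big(H-\int_0^1\Pi_\tau\,d\tau\big)$ to both sides. Since $a=\delta t$, we obtain
$$p(\Pi_1-f^{\otimes t})+a(H-f^{\otimes t})=\delta\sum_j\int_0^1\Pi_\tau[j\leftarrow\nu_{j,\tau}]\,d\tau. \tag{13}$$

### C.4 Far tasks

Let $\mu_j$ be the product density with $F$ in position $j$ and $f$ elsewhere. On polynomials of degree at most $2r$, define
$$\mathcal A_j(q)=\sum_\pm\int_0^1\!\!\int q\,\Pi_\tau^\pm[j\leftarrow\nu_{j,\tau}^\pm]\,dz\,d\tau.$$

Write $q=\sum_iz_j^iq_i$, where $q_i$ has degree at most $2r-i$ in the other variables. Equivalence of norms on univariate polynomials and Fubini's theorem give $R^i\|q_i\|_1\lesssim\|q\|_{L^1(\mu_j)}$.

The terms $i=0,1$ contribute nothing to $\mathcal A_j$, because $\nu_{j,\tau}$ has zero mass and zero first moment. The other factors of $\Pi_\tau$ are densities supported on $[-B,B]$. So (12) and Lemma C.1 give
$$\frac{|\mathcal A_j(q)|}{\|q\|_{L^1(\mu_j)}}\lesssim\sum_{i=2}^{2r}\frac{(tu)^i\,t^{r-i/2}}{R^i}=t^r\sum_{i=2}^{2r}\Big(\frac{u\sqrt t}R\Big)^i\lesssim\frac1{C_1}.$$
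Choose $C_1$ so that this ratio is at most $1/4$. By the Hahn–Banach theorem, there is a function $g_j$ with $|g_j|\le1/2$ and $\mathcal A_j(q)=\int q\,g_j\mu_j$ for all such $q$.

The function $g_j$ can be chosen measurably in $y$. To see this, enclose the dual ball of radius $1/4$ in a polytope contained in the dual ball of radius $1/2$. Represent its vertices by Hahn–Banach, and interpolate linearly on a triangulation.

### C.5 The corrupted distribution

Define
$$Q_y^\circ=\bar f^{\otimes t}+\sum_\pm\Big(p(\Pi_1^\pm-f^{\otimes t})+a(H^\pm-f^{\otimes t})\Big)-\delta\sum_jg_j\mu_j.$$

**Moments.** By (13), the two sums cancel when integrated against any polynomial of degree at most $2r$. So $Q_y^\circ$ has total mass one and matches the Gaussian moments up to order $2r$.

**Positivity and corruption level.** Expanding the product gives $\bar f^{\otimes t}\ge(1-a)f^{\otimes t}+\frac\delta2\sum_j\mu_j$. Since $|g_j|\le1/2$ and $P_y\ge f^{\otimes t}/2$, we get
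$$Q_y^\circ\ge P_y-3af^{\otimes t}\ge(1-\alpha/2)P_y.$$

Let $Q_y(z)=\frac12\big(Q_y^\circ(z)+Q_y^\circ(-z)\big)$. The density $P_y$ is symmetric, so $Q_y\ge(1-\alpha/2)P_y$ as well. Hence the total variation distance is at most $\alpha/2$.

**The conditions of Lemma 3.4.** Symmetry makes all moments of odd order vanish, which gives condition 1. The support of $Q_y$ lies in $[-R,R]^t$, so (10) with $\sigma=0$ gives condition 2.

For condition 3, the densities $f$, $F$ and $G_{j,\tau}$ are at most $1$. Hence $\sup Q_y\le2\prod_j(1+\sup f_j^+)$. Also
$$\mathbb E\sup f_j^+\le\int\sup_z2\phi(z)\phi(y-z)\,dy\le2.$$
Therefore
$$\mathbb E_y\int Q_y^2/\phi^{\otimes t}\le2\cdot3^t\phi(R)^{-t}\le e^{12tR^2}.$$

Finally, the hypothesis implies $t\le1/\alpha$, and (11) implies $R^2\le6t/\alpha$. So $12tR^2\le72\alpha^{-3}$, and Lemma 3.4 proves the theorem. ∎

## D Proof of Theorem 3

Let $m=k/2$ and $x\sim\mathcal N(0,I-\eta UU^\top)$. The regression vectors are $\pm U_i/\sqrt{2(1-\eta)}$, where $U_i$ ranges over the columns of $U$. The noise is $\mathcal N(0,1/2)$. Then $\|w_\ell\|^2\ge\rho^2/2$, and the separation is at least $\rho$.

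In every component, $y\sim\mathcal N(0,I_t)$. Given $y$ and the component, the entries of $XU$ are independent Gaussians. The active column has mean $\pm y\sqrt{(1-\eta)/2}$ and variances $(1-\eta)/2$. The other entries are centered with variance $1-\eta$.

After averaging over the component, the law $P_y$ of $XU$ is symmetric and has second moment
$$M_y=(1-\eta)\Big(I_t+\frac{yy^\top-I_t}k\Big)\otimes I_m.$$

If $\|y\|^2\le\eta k$, then $M_y\preceq I$. In this case put $a=\alpha/4$ and $A=\big(\frac{1-a}a(I-M_y)\big)^{1/2}$, and define
$$Q_y=(1-a)P_y+a\,\mathbb E_\varepsilon\,\mathcal N(A\varepsilon,I),$$
where $\varepsilon$ is uniform on $\{\pm1\}^{tm}$. If $\|y\|^2>\eta k$, let $Q_y=\mathcal N(0,I)$.

The tail bound $\mathbb P(\chi_t^2>2t+3b)\le e^{-b}$ shows that the second case has probability at most $\alpha/4$. So the total variation distance is at most $\alpha/2$.

Each $Q_y$ is symmetric with second moment $I$. This is condition 1 of Lemma 3.4 for $r=1$. Each $Q_y$ is also a mixture of product Gaussians whose variances lie in $[1/4,1]$ and whose coordinate means are at most $R=\sqrt{4tk/\alpha}$ in absolute value. So (10) gives condition 2.

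For one such coordinate,
$$\int\frac{\mathcal N(\mu,\sigma^2)^2}\phi=\frac{e^{\mu^2/(2-\sigma^2)}}{\sqrt{\sigma^2(2-\sigma^2)}}\le2e^{R^2}.$$
By convexity, the quantity in condition 3 is at most $(2e^{R^2})^{tm}\le e^{12tm^2R^2}$. Since $12tm^2R^2\le12k^5/\alpha$, Lemma 3.4 proves the theorem. ∎
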